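\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\title{LU decay bounds for one-sided banded matrices:\\ pivoting in place of diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every invertible matrix with $r$ subdiagonals and an arbitrary upper triangle has a factorization $PA=LR$ whose unit lower triangular factor satisfies $\|L\|_1,\|L^{-1}\|_1\le 2^{O(r)}$, whatever the size of $A$. The row order is found by a pivoting rule that costs $O(r)$ operations per step. The exponential dependence on $r$ is necessary: for some matrices, every row order makes one of the two norms at least $2^r$. It follows, with no dominance hypothesis, that the lower triangle of $A^{-1}$ decays exponentially in a distance read from the pivot order. This distance grows linearly away from the diagonal if rows are delayed by a bounded number of steps, and may stay bounded otherwise. Our constants are explicit but large.
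\end{abstract}

\section{Introduction}

The entries of the inverse of a well-conditioned banded matrix become exponentially small away from the diagonal:
\begin{equation}\label{eq:classical}
|A^{-1}(i,j)|\le M\gamma^{|i-j|},\qquad 0<\gamma<1,
\end{equation}
where $M$ and $\gamma$ do not depend on the size $N$ of $A$; see Demko, Moss and Smith \cite{DMS}. The situation changes when $A$ is banded on one side only, say $A(i,j)=0$ for $i-j>r$. Good conditioning then fails to imply \eqref{eq:classical}, even for $i\ge j$. For instance, the cyclic shift has $r=1$ and condition number one, and its inverse has a one in position $(N,1)$.

Boito and Eidelman \cite{BE} obtain \eqref{eq:classical} for $i\ge j$, with $\gamma=\mu^{1/r}$, under the dominance condition
\begin{equation}\label{eq:dom}
\sum_{i\ne k}|A(i,k)|\le\mu|A(k,k)|,\qquad k=1,\dots,N,\qquad 0<\mu<1.
\end{equation}
They express $A^{-1}$ through Green generators built from the LU factorization \cite{BE23}. Condition \eqref{eq:dom} makes every elimination step nonexpansive in the $1$-norm, and this controls arbitrarily long products of generators. One may then ask how much of this mechanism is due to dominance and how much to the band. {\em Can row interchanges give every invertible one-sided banded matrix an elimination that behaves like a dominant one, up to a constant depending only on $r$?}

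The standard pivoting rule does not achieve this. For Hessenberg matrices, partial pivoting has growth factor at most $N$ \cite{Wilkinson}. For matrices with $r$ diagonals on each side, the growth factor is at most $2^{2r-1}-(r-1)2^{r-2}$ \cite{Bohte}; see also \cite[Chapter 9]{Higham}. In neither case need $\|L^{-1}\|_1$ stay bounded. For one-sided bands with $r\ge2$ the growth can be exponential in $N$, as Example 1 below recalls. Wright \cite{Wright} met this behavior in matrices arising from boundary value problems. Shah and Urschel \cite{SU} have recently studied exponential growth for sparse matrices, and have shown that general matrices admit row orders with growth polynomial in $N$.

For a single, prescribed stage of the elimination there is a classical remedy. If the pivot rows used so far form a submatrix of maximal volume, then they enter the remaining rows with coefficients of modulus at most one \cite{Knuth,AK}. However, the optimal sets of rows for different stages need not be nested, so they do not define a pivot order. Related streaming methods for volume maximization \cite{WY} retain extra vectors and have bounds that depend on the length of the stream.

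Here we answer the question in the affirmative. We give a pivoting rule for which $\|L\|_1$, $\|L^{-1}\|_1$ and all products of the transition matrices among the Green generators are bounded by $2^{O(r)}$. We also show that no choice of row order, even one made with knowledge of the whole matrix, can guarantee a bound below $2^r$ for both $L$ and $L^{-1}$. We know of no earlier size-independent bound for this class, nor of such a lower bound.

The rule yields a decay estimate for the inverse of every invertible one-sided banded matrix, in which $(i-j)/r$ is replaced by a distance determined by the pivot order. Under \eqref{eq:dom} it makes no interchanges and gives back the bound of \cite{BE}.

The idea of following the elimination through a nonincreasing norm comes from \cite{BE}. Accepting pivots that are not the largest is familiar from threshold pivoting \cite{DER}. Our rule also links trees in pairs and is analyzed by a potential function; both devices are borrowed from pairing heaps \cite{FSST}.

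We fix the notation in Section \ref{sec:background} and state the results in Section \ref{sec:main}. The pivoting rule is described and analyzed in Section \ref{sec:proof}, and the lower bound is proved in Section \ref{sec:lower}. Examples follow in Section \ref{sec:examples}, and open questions in Section \ref{sec:conclusions}.

\section{Background}\label{sec:background}

Let $N>r\ge1$. A matrix $A\in\mathbb C^{N\times N}$ is a {\em lower band matrix of order $r$} if $A(i,j)=0$ for $i-j>r$. Throughout, $A$ is invertible. Submatrices are written as in MATLAB, the vectors $e_j$ form the canonical basis, and $\|\cdot\|_1$ is the vector $1$-norm or the matrix norm it induces.

It is convenient to let the rows keep their original labels during Gaussian elimination. Put $E_1=I$. At step $k=1,\dots,N$, form the reduced column $\alpha_k=E_kA(:,k)$, choose a pivot row $\pi(k)$ with $\alpha_k(\pi(k))\ne0$, and set
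\begin{equation}\label{eq:step}
\ell_k=\frac{\alpha_k}{\alpha_k(\pi(k))},\qquad
E_{k+1}=(I-\ell_ke_{\pi(k)}^T)E_k .
\end{equation}
The vector $f_k=\ell_k-e_{\pi(k)}$ contains the multipliers. The matrix $E_kA$ is the current Schur complement, padded with zeros. We write $t(j)$ for the step at which row $j$ is the pivot, and we call
$$
S_k=\{l:\ 1\le l\le\min(k+r,N),\ t(l)\ge k\}
$$
the set of {\em active rows} at step $k$. The next lemma collects standard facts.

\begin{lemma}\label{lem:basic}
Let $A$ be an invertible lower band matrix of order $r$. For any choice of pivots the process \eqref{eq:step} runs to completion, $\pi$ is a permutation, and the following hold.
\begin{itemize}
\item[(a)] $E_k$ is the projector onto ${\rm span}\{e_l:t(l)\ge k\}$ along the span of the first $k-1$ columns of $A$. In particular $E_iE_k=E_i$ for $i\ge k$.
\item[(b)] For every $x$, the vector $x-E_kx$ vanishes below row $k+r-1$. The vector $\alpha_k$ is supported on $S_k$, and $|S_k|\le r+1$.
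\item[(c)] Let $P$ have rows $e_{\pi(1)}^T,\dots,e_{\pi(N)}^T$. Then $PA=LR$, where $R$ is upper triangular, $L=P[\ell_1,\dots,\ell_N]$ is unit lower triangular, and
\begin{equation}\label{eq:Linv}
(L^{-1}P)(k,:)=E_k(\pi(k),:).
\end{equation}
\item[(d)] $A^{-1}(k:N,:)=A^{-1}(k:N,:)E_k$ and $E_k=E_kA(:,k:N)A^{-1}(k:N,:)$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a) for some $k$. Then $\alpha_k$ is nonzero and vanishes on the earlier pivot rows, so a new pivot exists. By \eqref{eq:step}, $E_{k+1}$ maps into the span of the remaining $e_l$, fixes each of them, and annihilates the first $k$ columns of $A$. Counting dimensions gives (a) for $k+1$.

The first $k-1$ columns of $A$ vanish below row $k+r-1$. This gives the first two claims in (b). Hence $\pi(k)\le k+r$ for all $k$, and $|S_k|=\min(k+r,N)-k+1$.

Let $Y$ have rows $E_k(\pi(k),:)$. Summing $E_k-E_{k+1}=\ell_kY(k,:)$ over $k$ gives $I=[\ell_1,\dots,\ell_N]Y$. By (a), $L$ is unit lower triangular and $R=YA$ is upper triangular, which proves (c).

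Finally, $A^{-1}(k:N,:)$ annihilates the range of $I-E_k$, and in $E_k=(E_kA)A^{-1}$ the first $k-1$ columns of $E_kA$ are zero. This proves (d).
\end{proof}

By uniqueness of the LU factorization, every factorization $PA=LR$ with $L$ unit lower triangular arises in this way.

\begin{remark}\label{rem:green}
The matrices $E_k$ contain the Green generators of $A^{-1}$. For $k\le N-r+1$, the set $W_k=S_k\setminus\{k+r\}$ has $r$ elements. For $k\le N-r$ define
$$
p(k)=A^{-1}(k,W_k),\quad a(k)=E_{k+1}(W_{k+1},W_k),\quad q(k)=E_{k+1}(W_{k+1},k+r).
$$
Lemma \ref{lem:basic} gives, for $1\le j<i\le N-r$,
$$
a^>_{ij}:=a(i-1)\cdots a(j+1)=E_i(W_i,W_{j+1}),\qquad
A^{-1}(i,j+r)=p(i)a^>_{ij}q(j).
$$
The first block column and the last block row are obtained with $q(0)=I_r$ and $p(N-r+1)=A^{-1}(N-r+1:N,W_{N-r+1})$. For $P=I$ these are the generators of \cite{BE}.
\end{remark}

We measure the distance from the diagonal by counting how many times the active set is completely renewed.

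\begin{definition}
Given a pivot order, let $\varphi(k)=\max\{t(l):l\le\min(k+r,N)\}$. The {\em pivot distance} from column $j$ down to row $i$ is
$$
d(i,j)=\min\{h\ge0:\ \varphi^h(t(j))\ge i\},
$$
where $\varphi^h$ is the $h$-th iterate of $\varphi$.
\end{definition}

Thus $\varphi(k)$ is the step at which the last row of $S_k$ is used. The function $\varphi$ is nondecreasing and $\varphi(k)\ge\min(k+r,N)$, so $d(i,j)$ is finite. Without interchanges, $d(i,j)=\lceil (i-j)/r\rceil$ for $i\ge j$.

\section{Pivoted LU bounds: the main results}\label{sec:main}

Our main theorem assumes only invertibility and the one-sided band structure.

\begin{theorem}\label{thm:main}
Let $A$ be an invertible lower band matrix of order $r$, and let $0<\mu<1$. Algorithm \ref{alg} produces a factorization $PA=LR$ and a number $K$ with
\begin{equation}\label{eq:K}
1\le K\le(8/\mu)^{9r},
\end{equation}
such that
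\begin{equation}\label{eq:Lbounds}
\|L\|_1\le1+\mu K,\qquad \|L^{-1}\|_1\le\frac{4K}{3(1-\mu)},
\end{equation}
and
\begin{equation}\label{eq:Edecay}
\|E_ie_j\|_1\le K\mu^{d(i,j)},\qquad 1\le i,j\le N.
\end{equation}
If $A$ satisfies \eqref{eq:dom} with this $\mu$, then $P=I$ and $K=1$.
\end{theorem}

We postpone the proof to Section \ref{sec:proof} and first draw some consequences.

By \eqref{eq:Edecay}, all the products $a^>_{ij}$ have $1$-norm at most $K$, and all Schur complements have $1$-norm at most $K\|A\|_1$. The usual entrywise growth factor is therefore at most $KN$. Since $R=L^{-1}PA$, the $1$-norm condition numbers of $R$ and $A$ agree up to a factor that depends only on $r$ and $\mu$. For the inverse we obtain the following.

\begin{theorem}\label{thm:decay}
In the setting of Theorem \ref{thm:main}, for all $i$ and $j$,
\begin{equation}\label{eq:decay}
|A^{-1}(i,j)|\le K\mu^{d(i,j)}\max_l|A^{-1}(i,l)|,
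\end{equation}
and
\begin{equation}\label{eq:twosided}
\frac{\|E_ie_j\|_1}{K\|A\|_1}\le\|A^{-1}(i:N,j)\|_1\le\|A^{-1}\|_1\|E_ie_j\|_1 .
\end{equation}
In particular, $\|A^{-1}(i:N,j)\|_1\ge1/(K\|A\|_1)$ whenever $d(i,j)=0$.
\end{theorem}

\begin{proof}
The first identity in Lemma \ref{lem:basic}(d) gives $A^{-1}(i:N,j)=A^{-1}(i:N,:)E_ie_j$. This implies the upper bound in \eqref{eq:twosided}. Its first row, together with \eqref{eq:Edecay}, gives \eqref{eq:decay}. The second identity and $\|E_i\|_1\le K$ give the lower bound. If $d(i,j)=0$, then $t(j)\ge i$ and $E_ie_j=e_j$.
\end{proof}

So the tail of column $j$ of $A^{-1}$ cannot become small before row $j$ has been used as a pivot. After that, its upper bound gains a factor $\mu$ with every renewal of the active set. The classical form of decay can be recognized from the permutation alone.

\begin{cor}\label{cor:delay}
In the setting of Theorem \ref{thm:main}, let $\Delta=\max_j(t(j)-j)$ and $\gamma=\mu^{1/(r+\Delta)}$. Then
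\begin{equation}\label{eq:delay}
|A^{-1}(i,j)|\le K\|A^{-1}\|_1\,\gamma^{\,i-j-\Delta},\qquad i\ge j.
\end{equation}
Moreover, fix $r$ and $\mu$ and consider a family of such matrices with $\|A\|_1$ and $\|A^{-1}\|_1$ bounded. Then \eqref{eq:classical} holds uniformly for $i\ge j$ if and only if $\Delta$ is bounded on the family.
\end{cor}

\begin{proof}
We have $\Delta\ge0$ and $\varphi(k)\le k+r+\Delta$. Hence $\varphi^h(t(j))\le j+\Delta+h(r+\Delta)$, so $d(i,j)\ge(i-j-\Delta)/(r+\Delta)$ and \eqref{eq:delay} follows.

Conversely, suppose that \eqref{eq:classical} holds uniformly for $i\ge j$. By \eqref{eq:K}, there is a single $m\ge1$ such that $\|A^{-1}(j+m:N,j)\|_1<1/(K\|A\|_1)$ for every matrix of the family and every $j\le N-m$. The last assertion of Theorem \ref{thm:decay} gives $t(j)<j+m$, and thus $\Delta<m$.
\end{proof}

\begin{remark}
Under \eqref{eq:dom} we have $K=1$ and $\Delta=0$, and Varah's bound \cite{Varah} gives $\|A^{-1}\|_1\le1/((1-\mu)\min_k|A(k,k)|)$. Hence \eqref{eq:delay} contains \cite[Theorem 3.2]{BE}.
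\end{remark}

The last result shows that a constant exponential in $r$ is forced by the problem itself.

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is an invertible lower band matrix $A$ of order $r$, with integer entries and $\|A\|_1\le4$, such that
$$
\max\{\|L\|_1,\|L^{-1}\|_1\}\ge2^r
$$
whenever $PA=LR$ with $P$ a permutation matrix, $L$ unit lower triangular and $R$ upper triangular.
\end{theorem}

Combining this with Theorem \ref{thm:main} for $\mu=1/2$, we find
\begin{equation}\label{eq:theta}
2^r\le\sup_A\,\min_{PA=LR}\,\max\{\|L\|_1,\|L^{-1}\|_1\}\le3\cdot2^{36r},
\end{equation}
where the supremum runs over the invertible lower band matrices of order $r$ and of all sizes.

\section{Proof of the pivoted LU bounds}\label{sec:proof}

Any nonzero entry of a column becomes dominant if the other rows are given small enough weights. Lowering weights never increases a weighted norm, so each step can be made nonexpansive in this way. The difficulty is that a row may stay active for arbitrarily many steps, while its weight must stay above a constant. We therefore give priority to rows that have waited longer, and we record the priorities in a list of trees.

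At the beginning of step $k$, each $l\in S_k$ has a weight $w(l)\in(0,1]$. There is also an ordered list of binary trees, in which every internal node has two children. Their leaves, read from left to right, are the elements of $S_k$ in increasing order. We let $g(l)$ be the number of trees that precede the tree of $l$.

To {\em link} two adjacent trees is to make them the left and right subtrees of a new root. To {\em delete} a leaf is to remove it and put its sibling in the place of its parent. If the leaf is a whole tree, that tree leaves the list.

\begin{algorithm}\label{alg}
Let $\tau=8/\mu$. Initially each row of $S_1$ is a one-leaf tree of weight $1$. For $k=1,\dots,N$, put $\beta(l)=w(l)|\alpha_k(l)|$ for $l\in S_k$ and proceed as follows.

1. If some row $s$ is a one-leaf tree and $\sum_{l\ne s}\beta(l)\le\mu\beta(s)$, set $\pi(k)=s$ and go to 3.

2. Otherwise:
\begin{itemize}
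\item[(a)] choose a row $s$ that maximizes $\beta(l)(\tau/2)^{-g(l)}$, and set $\pi(k)=s$;
\item[(b)] for each $l\ne s$ with $h=g(l)-g(s)\ge0$, divide $w(l)$ by $\tau^{h+1}$;
\item[(c)] among the trees that follow the tree of $s$, link the first with the second, the third with the fourth, and so on;
\item[(d)] if the tree of $s$ has more than one leaf, split it in two by removing its root.
\end{itemize}

3. Perform \eqref{eq:step} and delete the leaf $s$. If $k+r<N$, append row $k+r+1$ to the list as a one-leaf tree of weight $1$.

\smallskip
The number $K$ is the largest value of $\sum_{l\in T}1/w(l)$ over all trees $T$ present at the beginning of a step.
\end{algorithm}

We speak of a step of type 1 or of type 2, according to how the pivot is chosen. In both cases $\beta(s)>0$, because $\alpha_k\ne0$. The choice of the pivot and the bookkeeping take $O(r)$ operations per step.

For a vector $c$ supported on $S_k$, define
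$$
\|c\|_{(k)}=\sum_T\max_{l\in T}w(l)|c(l)|,
$$
using the trees and weights at the beginning of step $k$. For $k=N+1$ the sum is empty. The definition of $K$ gives
\begin{equation}\label{eq:compare}
\|c\|_1\le K\|c\|_{(k)},\qquad 1/w(l)\le K.
\end{equation}

The analysis rests on two lemmas. The first plays the role of the estimate $\|f_k\|_1\le\mu$ in \cite[Lemma 4.1]{BE}.

\begin{lemma}\label{lem:step}
Let $s=\pi(k)$, and let $w(s)$ be its weight at the beginning of step $k$. Put $\theta_k=1$ if the step is of type 1 and $\theta_k=3/4$ otherwise. Then, for every $c$ supported on $S_k$,
\begin{align}
\|c-c(s)e_s\|_{(k+1)}&\le\|c\|_{(k)}-\theta_kw(s)|c(s)|,\label{eq:loss}\\
\|f_k\|_{(k+1)}&\le\mu\,\theta_kw(s).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Both vectors on the left are supported on $S_k\setminus\{s\}$, so the appended row contributes nothing. In this proof, $w$ and $g$ refer to the beginning of step $k$.

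In a step of type 1, the tree $\{s\}$ disappears and the other trees and weights are unchanged. Thus \eqref{eq:loss} is an equality, and
$$
\|f_k\|_{(k+1)}\le\sum_{l\ne s}\frac{\beta(l)}{|\alpha_k(s)|}\le\mu w(s).
$$

Consider a step of type 2. Let $m\ge w(s)|c(s)|$ be the contribution of the tree of $s$ to $\|c\|_{(k)}$. This tree is replaced by at most two trees, each contributing at most $m/\tau$. The total contribution of the other trees is not increased by lowering weights or by linking. The norm therefore drops by at least $(1-2/\tau)m\ge3m/4$, which is \eqref{eq:loss}.

The choice of $s$ gives
$$
w(l)|f_k(l)|\le w(s)(\tau/2)^{g(l)-g(s)},\qquad l\in S_k.
$$
We add the contributions of the trees before the tree of $s$, of its two parts, and of the trees after it, taking 2(b) into account:
$$
\frac{\|f_k\|_{(k+1)}}{w(s)}
\le\sum_{h\ge1}\Big(\frac2\tau\Big)^h+\frac2\tau+\sum_{h\ge1}\frac{(\tau/2)^h}{\tau^{h+1}}
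\le\frac\mu3+\frac\mu4+\frac\mu8<\frac{3\mu}4 .
$$
This is \eqref{eq:gain}.
\end{proof}

The second lemma says that the weights stay bounded below, however long a row waits.

\begin{lemma}\label{lem:weights}
The number $K$ satisfies \eqref{eq:K}.
\end{lemma}

\begin{proof}
For an active row $l$, let $\delta(l)$ be its depth in its tree, and let $n(l)$ be the number of active rows to its left in the whole list. Set
$$
\Phi(l)=3\delta(l)+2g(l)+7n(l).
$$
We claim that, at the beginning of every step,
\begin{equation}\label{eq:potential}
w(l)\ge\tau^{\Phi(l)-9r}.
\end{equation}
When $l$ becomes active, we have $w(l)=1$, $\delta(l)=0$ and $g(l)\le n(l)\le r$, so \eqref{eq:potential} holds. It remains to check that whenever a step divides $w(l)$ by $\tau^b$, with $b\ge0$, it lowers $\Phi(l)$ by at least $b$.

A step of type 1 changes no weight and increases none of $\delta(l)$, $g(l)$, $n(l)$. Take a step of type 2 with pivot $s\ne l$, and let $h=g(l)-g(s)$.

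If $h<0$, then $w(l)$ and $\Phi(l)$ are unchanged.

If $h=0$, then $b=1$. The tree of $l$ is split, so $\delta(l)$ falls by at least one. Also, $g(l)$ rises by at most one and $n(l)$ does not rise. Hence $\Phi(l)$ falls by at least $3-2=1$.

If $h\ge1$, then $b=h+1$. Now $n(l)$ falls by one and $\delta(l)$ rises by at most one. After linking, $l$ lies in the $\lceil h/2\rceil$-th tree following the tree of $s$. The tree of $s$ then turns into at most two trees. So $g(l)$ falls by at least $\lfloor h/2\rfloor-1$, and $\Phi(l)$ falls by at least
$$
7-3+2(\lfloor h/2\rfloor-1)=2+2\lfloor h/2\rfloor\ge h+1.
$$
This proves \eqref{eq:potential}.

The leaves of each tree $T$ satisfy $\sum_{l\in T}2^{-\delta(l)}=1$. Consequently
$$
\sum_{l\in T}\frac1{w(l)}\le\tau^{9r}\sum_{l\in T}\tau^{-3\delta(l)}\le\tau^{9r}.
$$
The inequality $K\ge1$ holds because no weight exceeds one.
\end{proof}

\medskip
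\noindent{\bf Proof of Theorem \ref{thm:main}.}
Lemma \ref{lem:weights} gives \eqref{eq:K}. Fix $j$ and write $c_k=E_ke_j$. For $k\le t(j)$ we have $c_k=e_j$. For $k\ge t(j)$ the vector $c_k$ is supported on $S_k$, and
\begin{equation}\label{eq:rec}
c_{k+1}=\big(c_k-c_k(s)e_s\big)-c_k(s)f_k,\qquad s=\pi(k).
\end{equation}
Note that $\|e_j\|_{(t(j))}\le1$.

\smallskip
{\bf Part 1}: the bounds \eqref{eq:Lbounds}. From \eqref{eq:compare} and \eqref{eq:gain} we get $\|\ell_k\|_1=1+\|f_k\|_1\le1+\mu K$, which bounds $\|L\|_1$. Applying Lemma \ref{lem:step} to \eqref{eq:rec}, with $\theta_k\ge3/4$ and $w(s)\ge1/K$, we get
$$
\|c_{k+1}\|_{(k+1)}\le\|c_k\|_{(k)}-\frac{3(1-\mu)}{4K}\,|c_k(\pi(k))|,\qquad t(j)\le k\le N.
$$
For $k<t(j)$ we have $c_k(\pi(k))=0$. Summation over $k$ thus yields
$$
\sum_{k=1}^N|c_k(\pi(k))|\le\frac{4K}{3(1-\mu)}.
$$
By \eqref{eq:Linv}, the left side is the $1$-norm of column $j$ of $L^{-1}P$.

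\smallskip
{\bf Part 2}: the bound \eqref{eq:Edecay}. For $i\le t(j)$ it reads $1\le K$. For later steps, we split $c_k$ according to the number $h$ of multipliers in each term. Start from $c^0_{t(j)}=e_j$ and $c^h_{t(j)}=0$ for $h\ge1$. With $c_k^{-1}=0$, define
$$
c^h_{k+1}=\big(c^h_k-c^h_k(s)e_s\big)-c^{h-1}_k(s)f_k,\qquad s=\pi(k),\quad h\ge0.
$$
Each $c_k^h$ is supported on $S_k$, finitely many of them are nonzero, and $c_k=\sum_hc_k^h$. Lemma \ref{lem:step} gives
$$
\|c^h_{k+1}\|_{(k+1)}\le\|c^h_k\|_{(k)}-\theta_kw(s)\big(|c^h_k(s)|-\mu|c^{h-1}_k(s)|\big).
$$
Multiply by $\mu^{-h}$ and sum over $h$. The terms containing $\theta_k$ cancel, and therefore
\begin{equation}\label{eq:hops}
\sum_{h\ge0}\mu^{-h}\|c_k^h\|_{(k)}\le1,\qquad k\ge t(j).
\end{equation}

Next we show by induction on $k$ that
\begin{equation}\label{eq:support}
c^h_k(l)\ne0\quad\Longrightarrow\quad t(l)\le\varphi^h(t(j)).
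\end{equation}
This is clear for $k=t(j)$. If $c^h_{k+1}(l)\ne0$ and $c^h_k(l)=0$, then $l\in S_k$, $h\ge1$ and $c_k^{h-1}(s)\ne0$. The induction hypothesis gives $k=t(s)\le\varphi^{h-1}(t(j))$. Hence $t(l)\le\varphi(k)\le\varphi^h(t(j))$.

Every $l\in S_i$ has $t(l)\ge i$, so \eqref{eq:support} forces $c_i^h=0$ for $h<d(i,j)$. Now \eqref{eq:hops} gives $\|c_i\|_{(i)}\le\mu^{d(i,j)}$, and \eqref{eq:Edecay} follows from \eqref{eq:compare}.

\smallskip
{\bf Part 3}: the dominant case. Assume that the first $k-1$ steps were of type 1 with pivots $1,\dots,k-1$, and that the current Schur complement satisfies \eqref{eq:dom}. Then all trees are single leaves of weight one. Row $k$ passes the test in item 1 of the algorithm, and no other row does, because $\mu<1$. Thus $\pi(k)=k$ and $\|f_k\|_1\le\mu$.

As observed in \cite[Remark 4.2]{BE}, dominance passes to the next Schur complement. Indeed, let $c=E_kA(:,j)$ with $j>k$, and let $c'=c-c(k)\ell_k$. Then
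$$
\sum_{l\ne j}|c'(l)|\le\mu|c(j)|-|c(k)|\big(1-\|f_k\|_1+|f_k(j)|\big)
\le\mu\big(|c(j)|-|c(k)f_k(j)|\big)\le\mu|c'(j)|.
$$
By induction, $P=I$ and $K=1$. \hfill$\Box$

\begin{remark}\label{rem:two}
For $r=2$, a simpler rule bounds the matrices $E_k$ by a small constant. Let $u<v<z$ be the active rows, and let $\beta_u,\beta_v,\beta_z$ be the moduli of the corresponding entries of $\alpha_k$, with $\beta_z=0$ for $k=N-1$. Choose $u$ if $\beta_u\ge\beta_v+2\beta_z$. Failing that, choose $v$ if $2\beta_v\ge\beta_u+2\beta_z$. Otherwise choose $z$.

The vectors $c=E_ke_j$ with $j\le k+1$ are supported on $\{u,v\}$. Measure them by $|c(u)|+2|c(v)|$, and use the same formula for the two rows that remain after the step. The first two choices do not increase this quantity, and the new vector $E_{k+1}e_z=e_z$ has measure $2$. The third choice leaves the old vectors unchanged. It occurs only if $\beta_v<4\beta_z$ and $\beta_u<6\beta_z$, so the new vector has measure less than $14$. Hence $\|E_k\|_1\le14$ for all $k$, and the growth factor is at most $14N$.
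\end{remark}

\section{A lower bound for all row orders}\label{sec:lower}

The matrix below confronts the elimination with the same choice many times. Pivoting on an old row adds one to a column sum of $|L^{-1}|$. Declining to do so lets the multipliers double at the next level of a recursion of depth $r$.

We generate the columns of $A$ from left to right. The procedure $\mathcal B_m(x)$, where $1\le m\le r$ and $x$ is zero or a canonical vector, does the following.
\begin{enumerate}
\item Introduce the first two unused rows, with canonical vectors $u$ and $v$, and append the column $v-u-2x$.
\item If $m>1$, carry out $2^r$ rounds. Each round consists of the call $\mathcal B_{m-1}(u)$ followed by the call $\mathcal B_{m-1}(v)$.
\item Append the column $u+v$.
\end{enumerate}
Let $A$ be the matrix produced by $\mathcal B_r(0)$. It has integer entries and $\|A\|_1\le4$.

\begin{lemma}\label{lem:construction}
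The matrix $A$ is square, invertible, and a lower band matrix of order $r$. If row $l$ is introduced during a call $\mathcal B_m(x)$, nested calls included, then $e_l\equiv\pm x$ modulo the columns appended during that call.
\end{lemma}

\begin{proof}
Suppose that $b_1$ of the first $k$ columns come from item 1 and $b_3$ from item 3. These columns involve only the first $2b_1=k+(b_1-b_3)$ rows. The difference $b_1-b_3$ is the number of unfinished calls. It never exceeds $r$, and it is zero at the end. Hence $A$ is square and has the stated band structure.

The columns in items 1 and 3 give $u\equiv-x$ and $v\equiv x$. By induction on $m$, the canonical vectors introduced in item 2 are congruent to $\pm u$ or $\pm v$. This proves the last assertion. For the call $\mathcal B_r(0)$, it says that every $e_l$ lies in the column space of $A$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
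Take any factorization $PA=LR$ with $\|L^{-1}\|_1<2^r$. We must show that $\|L\|_1\ge2^r$. Since $\alpha_k$ is a combination of the first $k$ columns, no row is a pivot before it has been introduced.

Consider a call $\mathcal B_m(x)$ whose first column has index $k$. Its {\em old rows} are those introduced before the call and not used as pivots before step $k$. By the count in Lemma \ref{lem:construction}, they form a set $B$ of $r-m$ elements. By Lemma \ref{lem:basic}(a), the vector $z=E_kx$ is supported on $B$. We call $\|z\|_1$ the {\em size} of the call. The call is {\em quiet} if no row of $B$ is the pivot of a column appended during the call.

The outermost call has no old rows, so it is quiet and has size zero. We claim that a quiet call with $m>1$ and size $\sigma$ has a direct subcall that is quiet and has size $2\sigma+1$.

Let $u,v,B,z$ belong to this quiet call, and consider a direct subcall whose first column has index $k'$. The subcall has $r-m+1$ old rows, and they include $B$. So they form a set $B\cup\{y\}$, where $y$ was introduced during the parent call. Either $e_y\in\{u,v\}$, or $y$ was introduced in a subcall that has finished. In both cases, Lemma \ref{lem:construction} shows that $e_y$ is congruent to $\pm u$ or $\pm v$ modulo the first $k'-1$ columns. Moreover,
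$$
E_{k'}(v-u)=2E_{k'}x=2E_{k'}z=2z,
$$
because no row of $B$ has been used. Hence
\begin{equation}\label{eq:alternative}
(E_{k'}u,\,E_{k'}v)=(\pm e_y,\ \pm e_y+2z)\quad\text{or}\quad(\pm e_y-2z,\ \pm e_y).
\end{equation}
Both vectors are supported on $B\cup\{y\}$. Within the parent call, they therefore stay unchanged until $y$ is a pivot.

If the subcall is not quiet, then $y=\pi(k'')$ for one of its columns $k''$. By \eqref{eq:Linv} and \eqref{eq:alternative}, entry $k''$ of $L^{-1}Pu$ has modulus one. Different direct subcalls give different indices $k''$. As $\|L^{-1}Pu\|_1<2^r$, fewer than $2^r$ direct subcalls fail to be quiet.

There is thus a round in which both subcalls are quiet. The row $y$ and the two vectors in \eqref{eq:alternative} are the same at the start of both. Their sizes are the $1$-norms of these vectors, and one of them equals $2\|z\|_1+1$. This proves the claim.

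Applying the claim $r-1$ times, we reach a quiet call $\mathcal B_1(x)$ of size $2^{r-1}-1$. With $k,u,v,z$ now belonging to this call, its first reduced column is $\alpha_k=v-u-2z$. The pivot is not an old row, so the pivot entry has modulus one. Consequently
$$
\|L\|_1\ge\|\ell_k\|_1=2+2(2^{r-1}-1)=2^r .
$$
\hfill$\Box$

\begin{remark}
The standard backward error bound for Gaussian elimination involves $|L|\,|R|$; see \cite[Chapter 9]{Higham}. Theorem \ref{thm:main} with $\mu=1/2$ gives $\|\,|L|\,|R|\,\|_1\le2^{O(r)}\|A\|_1$.

Here too the exponential is needed. With $A$ as in Theorem \ref{thm:lower}, the matrix $\tilde A=\left(\begin{smallmatrix}A&I\\0&I\end{smallmatrix}\right)$ is a lower band matrix of order $r$ with $\|\tilde A\|_1\le4$. In any factorization $\tilde P\tilde A=\tilde L\tilde R$, the upper right block of $|\tilde L|\,|\tilde R|$ is $|L|\,|L^{-1}|P$, for some factorization $PA=LR$. Since $L$ and $L^{-1}$ have unit diagonals, this block has $1$-norm at least $2^r$.
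\end{remark}

\section{Examples}\label{sec:examples}

We compare Algorithm \ref{alg} with partial pivoting on two families that can be treated by hand.

\medskip
{\bf Example 1: two subdiagonals.}
Let $1/2<\rho<1$. Let $L_0$ be unit lower triangular, with $-\rho$ on the first two subdiagonals and zeros below them, and let $A=L_0+e_1e_N^T$. Then $r=2$ and $\|A\|_1<3$.

Partial pivoting makes no interchanges and gives $L=L_0$. The vector $y=L_0^{-1}e_1$ satisfies $y_k=\rho(y_{k-1}+y_{k-2})$, with $y_0=0$ and $y_1=1$, and we have $R(N,N)=1+y_N$. Both $\|L^{-1}\|_1$ and the growth factor increase like $\lambda^N$, where $\lambda>1$ solves $\lambda^2=\rho(\lambda+1)$.

With Algorithm \ref{alg}, the $1$-norms of $L$, $L^{-1}$ and $R$ stay bounded as $N$ grows. With the rule of Remark \ref{rem:two}, every Schur complement has $1$-norm below $42$.

\medskip
{\bf Example 2: a Hessenberg matrix.}
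Let $N\ge3$, let $A(:,k)=e_k-e_{k+1}$ for $k<N$, and let the last column consist of ones. Partial pivoting, with ties resolved in favor of the diagonal, gives a bidiagonal $L$ with $\|L^{-1}\|_1=N$.

Algorithm \ref{alg} first selects row $1$ and lowers $w(2)$ to $\tau^{-2}$. All later steps are of type 1, with $\alpha_k=e_2-e_{k+1}$ for $2\le k<N$. The pivot order is $1,3,4,\dots,N,2$, and $\|L\|_1=\|L^{-1}\|_1=2$. Row $2$ waits until the end, so $d(i,j)\le1$ everywhere and \eqref{eq:decay} predicts no decay. This agrees with the exact values $A^{-1}(i,j)=1-i/N$ for $j\le i<N$.

All entries in the last row of $A^{-1}$ equal $1/N$. Hence $R(N,N)=N$ for every row order, and the factor $N$ in our bound $KN$ for the entrywise growth cannot be removed.

\section{Conclusions}\label{sec:conclusions}

For invertible lower band matrices, row pivoting can take over the role that diagonal dominance plays in \cite{BE}:
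\begin{itemize}
\item the factor $L$, its inverse and the products of the Green transition matrices are bounded in the $1$-norm independently of the size;
\item the best possible common bound for $L$ and $L^{-1}$ is $2^{\Theta(r)}$, and a rule that reads one column at a time attains this order;
\item the lower triangle of the inverse decays exponentially in the pivot distance, which reduces to $\lceil(i-j)/r\rceil$ in the dominant case.
\end{itemize}

Unlike the estimates of \cite{BE}, our decay bound is available only after the factorization has been computed. The worst-case constant in \eqref{eq:K} is too large for practical use, although the theorems hold with the value of $K$ actually returned by the algorithm. Our analysis is in exact arithmetic, and we have not tested the rule in floating point.

Two questions remain open. The first is to find the true base of the exponential in \eqref{eq:theta}. The second is whether a bound polynomial in $r$ becomes possible if one asks only that the individual entries of $L$ and $L^{-1}$ be bounded. The proof of Theorem \ref{thm:lower} uses column sums and does not exclude this.

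\begin{thebibliography}{99}

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg, Online linear optimization and adaptive routing. J. Comput. System Sci. 74 (2008), 97--114.

\bibitem{Bohte}
Z.~Bohte, Bounds for rounding errors in the Gaussian elimination for band systems. J. Inst. Math. Appl. 16 (1975), 133--142.

\bibitem{BE23}
P.~Boito and Y.~Eidelman, Computation of quasiseparable representations of Green matrices. Linear Algebra Appl. 721 (2025), 47--80.

\bibitem{BE}
P.~Boito and Y.~Eidelman, Quasiseparable LU decay bounds for inverses of banded matrices. arXiv:2506.16339 (2025).

\bibitem{DMS}
S.~Demko, W.~F.~Moss, and P.~W.~Smith, Decay rates for inverses of band matrices. Math. Comp. 43 (1984), 491--499.

\bibitem{DER}
I.~S.~Duff, A.~M.~Erisman, and J.~K.~Reid, {\em Direct Methods for Sparse Matrices}. Oxford University Press, 1986.

\bibitem{FSST}
M.~L.~Fredman, R.~Sedgewick, D.~D.~Sleator, and R.~E.~Tarjan, The pairing heap: a new form of self-adjusting heap. Algorithmica 1 (1986), 111--129.

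\bibitem{Higham}
N.~J.~Higham, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.

\bibitem{Knuth}
D.~E.~Knuth, Semioptimal bases for linear dependencies. Linear and Multilinear Algebra 17 (1985), 1--4.

\bibitem{SU}
R.~Shah and J.~Urschel, Entry growth in Gaussian elimination. arXiv:2608.19189 (2026).

\bibitem{Varah}
J.~M.~Varah, A lower bound for the smallest singular value of a matrix. Linear Algebra Appl. 11 (1975), 3--5.

\bibitem{Wilkinson}
J.~H.~Wilkinson, Error analysis of direct methods of matrix inversion. J. ACM 8 (1961), 281--330.

\bibitem{WY}
D.~P.~Woodruff and T.~Yasuda, High-dimensional geometric streaming in polynomial space. arXiv:2204.03790 (2022).

\bibitem{Wright}
S.~J.~Wright, A collection of problems for which Gaussian elimination with partial pivoting is unstable. SIAM J. Sci. Comput. 14 (1993), 231--238.

\end{thebibliography}
\end{document}
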